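\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,enumitem,etoolbox}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\AtEndEnvironment{ex}{\hfill\ensuremath{\diamond}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\msf}{\mathsf}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\di}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\law}{\xrightarrow[N\to\infty]{\mathscr L}}
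\allowdisplaybreaks

\begin{document}

\title{\textsc{\Large\textbf{Fluctuations at the End of Mean Field Neural Network Training}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Central limit theorems for mean field neural networks of width $N$ describe the first $O(N)$ iterations of stochastic gradient descent, and are centered at a network whose training is unfinished. In this work, we determine the law of the trained network. We consider shallow networks with smooth activation and periodic parameters, whose exploration noise is lowered to $N^{-\beta}$ in polynomially many iterations. Our hypothesis is a static condition on the entropic regularization of the risk. We assume neither that the mean field flow converges nor that the solution is close to the initialization. For exact labels and every $\beta>1/2$, we prove that the Monte Carlo fluctuations of order $N^{-1/2}$ disappear from the output and are replaced by a white noise of order $N^{-\beta}$. The error can thus be made smaller than any prescribed power of the width. For $\beta=1$ and under a source condition, we obtain the expansion at order $1/N$ formally predicted by Rotskoff and Vanden-Eijnden.

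For noisy labels, the limit is a Gaussian field whose covariance is a multiple of the tangent kernel of the learned features. Under the source condition, this yields asymptotically exact confidence intervals, computed from a single run, for nonlinear observables of the true regression function. Finally, for exact labels, we show that an observable of the parameters loses its fluctuations of order $N^{-1/2}$ if and only if it is identifiable from the output to first order.
\end{abstract}

\smallskip
{\footnotesize\textbf{Mathematics Subject Classification (MSC2020):} 68T07, 60F05, 60K35, 62L20.}

\section{Introduction}

We study neural networks with one hidden layer of $N$ neurons, trained by stochastic gradient descent (SGD) in the mean field scaling. Such a network is a linear function $g_\mu$ of the empirical distribution $\mu$ of its parameters. The works by L.Chizat \& F.Bach~\cite{CB}, by S.Mei, A.Montanari \& P.-M.Nguyen~\cite{MMN}, by G.Rotskoff \& E.Vanden-Eijnden~\cite{RV} and by J.Sirignano \& K.Spiliopoulos~\cite{SS1} describe its training by a deterministic flow of measures. The deviations from this flow are Gaussian and of order $N^{-1/2}$, as shown by J.Sirignano \& K.Spiliopoulos~\cite{SS2} and by A.Descours, A.Guillin, M.Michel \& B.Nectoux~\cite{DGMN}. Their covariance was computed by A.Descours, A.Guillin, G.Lacour, M.Michel, B.Nectoux \& P.Stos~\cite{DGLMNS}. Our starting point is the work by A.Descours \& G.Lacour~\cite{DL}, which transfers these results to nonlinear observables and gives a differential criterion for identifiability.

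These central limit theorems concern $O(N)$ iterations. At that stage the network has in general not learned the regression function $f_\star$, so they say little about the error $g_\mu-f_\star$ of the trained network. G.Rotskoff \& E.Vanden-Eijnden~\cite{RV} predicted in 2018, by formal asymptotics, that this error is of a different nature. The fluctuations of order $N^{-1/2}$ should heal, and at a temperature of order $1/N$ one should have
\begin{equation}\label{eq:RV}
g_\mu=f_\star+N^{-1}\big(\text{deterministic function}+\text{white noise}\big)+o(N^{-1}).
\end{equation}
The closest rigorous result is due to Z.Chen, G.Rotskoff, J.Bruna \& E.Vanden-Eijnden~\cite{CRBV}. If the mean field flow converges fast enough to an interpolant, then the time average of the variance of the limiting Gaussian output tends to zero. There the limit $N\to\infty$ is taken first, and the true scale of the error is not identified. Bounds at finite width which are uniform in time were obtained by M.Glasgow \& J.Bruna~\cite{GB} under a decay assumption on the mean field loss, and by F.Chen, Z.Ren \& S.Wang~\cite{CRW} and A.Nitanda~\cite{Nit} for Langevin dynamics. They do not go below the Monte Carlo scale $N^{-1/2}$. The uniform in time central limit theorems of A.Bernou \& M.Duerinckx~\cite{BD} and of S.Bourguin \& K.Spiliopoulos~\cite{BS} are set at a fixed temperature, which for a network leaves a bias of order one.

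In this work, we let the width and the training time tend to infinity together, while the temperature tends to zero. We use the noisy SGD of~\cite{DGMN,DL}, with learning rate $\alpha/N$, batch size $B$ and exploration noise $N^{-\beta}$, for parameters in the torus $\T^d$. We make one change to the algorithm: the noise starts from a higher level and reaches $N^{-\beta}$ within $N^{2\beta+\delta}$ iterations, where $\delta\in(0,1/3]$ is arbitrary. The final temperature is
\[
\bar\tau:=N^{1-2\beta}/(2\alpha).
\]
We write $\mu_n$ and $g_n$ for the empirical measure and the network at iteration $n$, $\pi$ for the law of the inputs, $\mc X$ for its support, and $\varsigma^2$ for the variance of the label noise. The inner product and norm of $L^2(\pi)$ are $(\cdot,\cdot)_\pi$ and $\|\cdot\|_\pi$.

Let $\nu_\tau$ be the minimizer of the risk penalized by $\tau$ times the entropy, and let $f_\tau:=g_{\nu_\tau}$. Our main hypothesis, Assumption~\ref{a:path} in Section~\ref{ssec:ass}, is that $f_\star$ is representable and that the densities $\nu_\tau$ stay bounded above and below. They then converge, as $\tau\to0$, to the representation $\nu_\star$ of $f_\star$ which is closest to the uniform law in relative entropy. The stronger Assumption~\ref{a:source} is the usual source condition of regularization theory. Both concern a convex problem, and neither involves the dynamics or any smallness.

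We fix an arbitrary $K>2\beta+\delta$ and set
\[
\mc I_N:=\{n\in\mathbb N\mid 4N^{2\beta+\delta}\le n\le N^K\}.
\]
All limits in law below hold along any deterministic sequence $n=n_N\in\mc I_N$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-r})$ for every $r$. We denote by $P$ the orthogonal projection of $L^2(\pi)$ onto the closed span of the differences $\sigma^*(w,\cdot)-\sigma^*(w',\cdot)$ of two neurons.

\begin{thm}[Healing of the fluctuations for exact labels]\label{thm:exact}
Assume that Assumptions~\ref{a:data}--\ref{a:path} hold, that $\varsigma=0$ and that $\beta>1/2$.
\begin{enumerate}[label=(\roman*)]
\item For every $j\in\mathbb N$ and $\ve>0$, with overwhelming probability,
\[
\max_{n\in\mc I_N}\|g_n-f_{\bar\tau}\|_{C^j(\mc X)}\le N^{-\beta+\ve},\qquad
\max_{n\in\mc I_N}\|g_n-f_\star\|_{C^j(\mc X)}\le N^{\frac12-\beta+\ve}.
\]
\item For every $\psi\in L^2(\pi)$,
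\[
N^\beta(g_n-f_{\bar\tau},\psi)_\pi\law\mc N\Big(0,\frac{\|P\psi\|_\pi^2}{2\alpha}\Big).
\]
\item If moreover $\beta\ge1$ and Assumption~\ref{a:source} holds, with source $\psi_\star$, then
\[
N^\beta(g_n-f_\star,\psi)_\pi\law\mc N\Big(-\mathbf 1_{\{\beta=1\}}\frac{(\psi_\star,\psi)_\pi}{2\alpha},\frac{\|P\psi\|_\pi^2}{2\alpha}\Big).
\]
\end{enumerate}
\end{thm}

For $\beta=1$, assertion (iii) is the expansion~\eqref{eq:RV}. It holds here for the discrete algorithm, from a random initialization and after polynomially many iterations. The theorem also shows that the rate $1/N$ is not a barrier, since $\beta$ is arbitrary. By (i), for every $a>0$ and every small enough $\epsilon$, uniform accuracy $\epsilon$ is reached with at most $\epsilon^{-a}$ neurons and $\epsilon^{-2-a}$ iterations. The Monte Carlo rate would require $\epsilon^{-2}$ neurons. Faster rates are known when the features are frozen and the output weights solve a linear problem, see the work by F.Bach~\cite{Bach}. Here all neurons carry the weight $1/N$, and their distribution moves by an amount of order one.

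When the labels are noisy, the sampling of the data maintains fluctuations of order $N^{-1/2}$. Their law no longer depends on the history of training.

\begin{thm}[Law of the trained network for noisy labels]\label{thm:noisy}
Assume that Assumptions~\ref{a:data}--\ref{a:path} hold, that $\varsigma>0$ and that $1/2<\beta<1$. Then, for every $j\in\mathbb N$,
\[
\sqrt N\,(g_n-f_{\bar\tau})\law\mathscr G\quad\text{in }C^j(\mc X),
\]
where $\mathscr G$ is the centered Gaussian field with covariance
\[
\Cov\big(\mathscr G(x),\mathscr G(x')\big)=\frac{\alpha\varsigma^2}{2B}\int_{\T^d}\nabla_w\sigma^*(w,x)\cdot\nabla_w\sigma^*(w,x')\,\di\nu_\star(w).
\]
If Assumption~\ref{a:source} holds and $\beta>3/4$, then $f_{\bar\tau}$ can be replaced by $f_\star$.
\end{thm}

The threshold $3/4$ is sharp whenever $\psi_\star\ne0$, by Lemma~\ref{lem:path} below. Covariances of this form are classical for SGD in a fixed dimension, see the works by G.Pflug~\cite{Pflug} and, near a manifold of minimizers, by Z.Li, T.Wang \& S.Arora~\cite{LWA}. In our setting the dimension diverges, and the nonzero eigenvalues of the limiting Hessian may accumulate at zero. Unlike the finite time covariance of~\cite{DGLMNS,DL}, the one above requires no backward equation. It can be read on the trained network.

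\begin{coro}[Confidence intervals from a single run]\label{coro:ci}
Assume that Assumptions~\ref{a:data}--\ref{a:source} hold, that $\varsigma>0$ and that $3/4<\beta<1$. Let $Q$ be a real functional which is continuously Fr\'echet differentiable near $f_\star$ in $C^j(\mc X)$, and suppose that $q(w):=DQ(f_\star)(\sigma^*(w,\cdot))$ is not constant. Then
\[
\frac{Q(g_n)-Q(f_\star)}{\varsigma\sqrt{\alpha/(2B)}\;|\nabla_WQ(g_n)|}\law\mc N(0,1),
\]
where $\nabla_W$ is the gradient with respect to the $Nd$ parameters of the network. The result is unchanged if $\varsigma^2$ is replaced by the mean squared residual of the last $N$ batches.
\end{coro}

We next ask which observables of the parameters heal, besides the output. Let $\mc V$ be the closed span in $L^2(\nu_\star)$ of the constants and of the functions $\sigma^*(\cdot,x)$, $x\in\mc X$. We denote by $H^{-J}$ the Sobolev space of distributions on $\T^d$ with zero mass.

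\begin{thm}[Fluctuations and identifiability]\label{thm:ident}
Under the assumptions of Theorem~\ref{thm:exact}, there is an integer $J=J(d,\beta,\delta)$ such that $\sqrt N(\mu_n-\nu_{\bar\tau})$ converges in law in $H^{-J}$ to a centered Gaussian variable. If a real functional $\Phi$ is continuously Fr\'echet differentiable near $\nu_\star$ in $\nu_\star+H^{-J}$, with $D\Phi(\nu_\star)(\eta)=\la q,\eta\ra$, then
\[
\sqrt N\big(\Phi(\mu_n)-\Phi(\nu_{\bar\tau})\big)\law\mc N\big(0,\dist_{L^2(\nu_\star)}(q,\mc V)^2\big).
\]
This variance vanishes if and only if $D\Phi(\nu_\star)(\eta)=0$ for every $\eta\in L^2(\T^d)$ with zero mass such that $g_\eta=0$ on $\mc X$.
\end{thm}

The last condition is the kernel inclusion of A.Descours \& G.Lacour~\cite{DL}, written at $\nu_\star$ for the observation $\mu\mapsto g_\mu$ and for square integrable perturbations. Independent sampling from $\nu_\star$ would give the variance $\Var_{\nu_\star}(q)$. Training removes exactly the part of this variance that the data can see.

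Let us make the scope of these results precise. The parameter space is compact, the activation is smooth, the horizon is an arbitrary power of $N$, and the constants depend on the dimension and on the target. The model of~\cite{RV} has unbounded output weights, and that work also contains predictions for the dynamics without exploration noise. We do not address these two points.

\begin{ex}
Following~\cite{DL}, let $f_\star$ be a temperature field on a space-time box $\mc X$, observed with noise at random points, with $\Delta_xf_\star\ne0$. Its effective diffusivity is $Q(f_\star)$, where
\[
Q(f):=\frac{(\partial_tf,\Delta_xf)_{L^2(\mc X)}}{\|\Delta_xf\|^2_{L^2(\mc X)}}.
\]
This functional is smooth near $f_\star$ in $C^2(\mc X)$. Under the hypotheses of Corollary~\ref{coro:ci}, the interval with endpoints $Q(g_n)\pm z\,\varsigma\sqrt{\alpha/(2B)}\,|\nabla_WQ(g_n)|$ contains the diffusivity of the true field with probability tending to $\mathbb P(|\mc N(0,1)|\le z)$. Its width is obtained by one backpropagation.
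\end{ex}

Section~\ref{sec:dyn} describes the algorithm and the idea of the proof. Section~\ref{sec:prelim} states the assumptions and studies the linearized dynamics. The main results are proved in Section~\ref{sec:proofs}. Appendix~\ref{app} contains two auxiliary inequalities and the verification of the assumptions for several classes of models.

\section{Mean-field dynamics with decreasing exploration noise}\label{sec:dyn}

We equip $\T^d=(\R/2\pi\mathbb Z)^d$ with the normalized Lebesgue measure, and identify absolutely continuous measures with their densities. Given an activation $\sigma^*:\T^d\times\R^{d_0}\to\R$, a distribution $\mu$ on $\T^d$ and $\psi\in L^2(\pi)$, we set
\[
g_\mu(x):=\la\sigma^*(\cdot,x),\mu\ra,\qquad T\psi(w):=(\sigma^*(w,\cdot),\psi)_\pi,
\]
so that $\la T\psi,\mu\ra=(\psi,g_\mu)_\pi$. Note that $T\psi$ is constant if and only if $P\psi=0$. With $\mu_k:=\frac1N\sum_i\delta_{W_k^i}$ and $g_k:=g_{\mu_k}$, the algorithm is
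\begin{equation}\label{eq:sgd}\tag{SGD}
\begin{cases}
W_{k+1}^i=W_k^i+\displaystyle\frac{\alpha}{NB}\sum_{(x,y)\in\mc B_k}\big(y-g_k(x)\big)\nabla_w\sigma^*(W_k^i,x)+s_kZ_k^i,\\[2ex]
s_k^2=\max\Big\{\dfrac{N^\delta}{N+k},\,N^{-2\beta}\Big\}.
\end{cases}
\end{equation}
Here $\alpha>0$, $\mc B_k$ is a fresh batch of $B$ samples and $Z_k^i\sim\mc N(0,I_d)$. The schedule uses no information on the target. We write
\[
\gamma:=\alpha/N,\qquad h_k:=s_k^2/2,\qquad\tau_k:=h_k/\gamma.
\]
The temperature $\tau_k$ decreases from $N^\delta/(2\alpha)$ to $\bar\tau$, and equals $\bar\tau$ for $k\ge N^{2\beta+\delta}$.

Let $\Ent(\nu):=\int\nu\log\nu$. The probability density $\nu_\tau$ which minimizes the convex functional $\frac12\|g_\nu-f_\star\|_\pi^2+\tau\Ent(\nu)$ is characterized by
\begin{equation}\label{eq:gibbs}
U_\tau:=\log\nu_\tau=\tau^{-1}T(f_\star-f_\tau)+\text{constant},\qquad f_\tau=g_{\nu_\tau}.
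\end{equation}
This equation has exactly one solution. Indeed, it amounts to saying that $\psi_\tau:=(f_\star-f_\tau)/\tau$ is the critical point of the strongly convex function $\psi\mapsto\log\int e^{T\psi}-(\psi,f_\star)_\pi+\frac\tau2\|\psi\|_\pi^2$ on $L^2(\pi)$.

Let $\mc F_k$ be generated by the initialization and the first $k$ iterations. The gradient step in~\eqref{eq:sgd} is $\nabla p_k(W_k^i)$, where
\[
p_k:=\frac\gamma B\sum_{(x,y)\in\mc B_k}\big(y-g_k(x)\big)\sigma^*(\cdot,x)=\gamma T(f_\star-g_k)+\zeta_k,\qquad\E[\zeta_k\mid\mc F_k]=0.
\]
The exploration noise produces the martingale increments $\xi_k$ and $\xi'_k$ given by
\[
\la\vp,\xi_k\ra:=\frac{s_k}N\sum_{i=1}^N\nabla\vp(W_k^i)\cdot Z_k^i,\qquad
\xi_k':=\mu_{k+1}-\E[\mu_{k+1}\mid\mc F_k,\mc B_k]-\xi_k.
\]
Taylor's formula and the symmetry of $Z_k^i$ yield
\begin{equation}\label{eq:taylor}
\la\vp,\mu_{k+1}-\mu_k\ra=\la\nabla\vp\cdot\nabla p_k+h_k\Delta\vp,\mu_k\ra+\la\vp,\xi_k+\xi_k'+e_k\ra,
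\end{equation}
with $|\la\vp,e_k\ra|\le C\|\nabla\vp\|_{C^3}(\|\nabla p_k\|_\infty^2+h_k^2)$.

We shall prove that $\mu_k$ follows $\nu_{\tau_k}$. In the time variable $\sum h_k$, the interaction has strength $1/\tau_k$, which becomes a power of $N$, so Gr\"onwall's lemma is of no use. Moreover, the deviation of the force from its equilibrium value need not be small. It is only small after integration in time. We therefore estimate the empirical measure and the integrated force together, as $\frac12$-H\"older paths. The nonlinear term is then a Young integral at the critical exponent, which in discrete time costs only a logarithm.

\section{Preliminary results}\label{sec:prelim}

\subsection{Functional framework}

For $j\in\mathbb Z$, let $\|u\|_j^2:=\sum_{z\in\mathbb Z^d\setminus\{0\}}|z|^{2j}|\hat u(z)|^2$. For $j\ge0$, $H^j$ is the corresponding space of functions modulo constants, and $H^{-j}$ is its dual. For a path $F$ defined on an interval, we set
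\[
[F]_j:=\sup_{u\ne v}\frac{\|F(u)-F(v)\|_j}{|u-v|^{1/2}}.
\]
For a piecewise affine path, restricting $u$ and $v$ to the nodes changes this quantity by a factor at most $3$. If $\mc X$ is finite, all function spaces on $\mc X$ are understood as $\R^{\mc X}$.

Constants may depend on the model, on the fixed exponents and on the Sobolev indices. They never depend on $N$, the temperature, the time or the sample point. We write $a\preceq b$ if, for every $\ve'>0$, one has $a\le C_{\ve'}N^{\ve'}b$.

A family of functions on $\T^d$ or on $\mc X$ is called \emph{tame} if there is $C_0$ such that, for every $M$, their Sobolev norms of order $M$ are at most $C_MN^{C_0}$. For tame families, and all $j,r\ge0$,
\begin{equation}\label{eq:tame}
\|\vp\|_j\preceq\|\vp\|_0+N^{-r},\qquad\|f\|_{C^j(\mc X)}\preceq\|f\|_\pi+N^{-r}.
\end{equation}
The first bound follows from $\|\vp\|_j\le\Lambda^j\|\vp\|_0+\Lambda^{j-M}\|\vp\|_M$, by taking for $\Lambda$ a small power of $N$ and then $M$ large. Under Assumption~\ref{a:data}, the second follows in the same way from Sobolev embedding and interpolation on a box, see the book by R.Adams \& J.Fournier~\cite[Chapters 4 and 5]{AF}. Finally, if $\eta$ is a difference of two probability measures, then $|\hat\eta|\le2$. Hence, for $m>d$ and $\Lambda\ge1$,
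\begin{equation}\label{eq:gain}
\|\eta\|_{-m}\le\Lambda^4\|\eta\|_{-m-4}+C\Lambda^{d-m}.
\end{equation}

\subsection{Assumptions and the regularization path}\label{ssec:ass}

\begin{enumerate}[label={\bf A\arabic*}]
\item\label{a:data}(Data). The samples are i.i.d., with $x\sim\pi$. The noise $y-f_\star(x)$ is centered, independent of $x$, has variance $\varsigma^2\ge0$ and has finite moments of all orders. The support $\mc X$ of $\pi$ is either finite, or a compact box on which $\pi$ has a density bounded away from zero.
\item\label{a:sigma}(Activation). The function $\sigma^*$ belongs to $C^\infty(\T^d\times\R^{d_0})$.
\item\label{a:init}(Initialization and noise). The $W_0^i$ are uniform on $\T^d$. The variables $W_0^i$, the variables $Z_k^i$ and the samples are all independent.
\item\label{a:path}(Bounded regularization path). One has $f_\star=g_{\nu^\circ}$ on $\mc X$ for some probability measure $\nu^\circ$, and $\sup_{\tau>0}\|U_\tau\|_\infty<\infty$.
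\item\label{a:source}(Source condition). One has $f_\star=g_{\nu^\circ}$ on $\mc X$, where $\nu^\circ$ is the probability density proportional to $e^{T\psi_\star}$, for some $\psi_\star\in L^2(\pi)$. Without loss of generality, $P\psi_\star=\psi_\star$.
\end{enumerate}

Assumption~\ref{a:source} is the condition used for maximum entropy regularization by H.Engl \& G.Landl~\cite{EL}. The next proposition is proved in Appendix~\ref{app:ex}.

\begin{prop}\label{prop:ex}
Assume that Assumptions~\ref{a:data} and~\ref{a:sigma} hold.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{a:source} implies that $\|\psi_\tau\|_\pi\le\|\psi_\star\|_\pi$, and hence Assumption~\ref{a:path}. The targets satisfying~\ref{a:source} are dense, in $L^2(\pi)$, among all the functions $g_\nu$ with $\nu$ a probability measure.
\item If $\mc X$ is finite, Assumption~\ref{a:source} holds for every $f_\star$ in the relative interior of the convex hull of $\{\sigma^*(w,\cdot)\mid w\in\T^d\}$.
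\item Let $\pi$ be uniform on a period box of $\T^d$ and $\sigma^*(w,x)=\vartheta(x-w)$, where no Fourier coefficient of $\vartheta\in C^\infty(\T^d)$ vanishes. Then Assumption~\ref{a:path} holds for $f_\star=\vartheta*\nu^\circ$, for every smooth positive probability density $\nu^\circ$.
\end{enumerate}
\end{prop}

Case (iii) includes periodic Gaussian radial basis networks. Ordinary networks with bounded weights enter our setting by writing each weight as a multiple of a sine, as in
\[
\sigma^*(w,x)=a\sin(w_0)\tanh\Big(\sum_{j=1}^{d_0}x_j\sin w_j+\sin w_{d_0+1}\Big).
\]
On a finite set $\mc X$, these functions form a symmetric family which spans $\R^{\mc X}$, by analyticity and because distinct real translates of $\tanh$ have distinct poles. Thus (ii) covers any given labels once the constant $a$ is large enough.

From now on, Assumptions~\ref{a:data}--\ref{a:path} are in force. In particular $C^{-1}\le\nu_\tau\le C$.

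\begin{lemma}\label{lem:path}
For all $\tau,\tau'>0$, one has $\|f_\star-f_\tau\|_\pi^2\le C\tau$ and
\begin{equation}\label{eq:path}
\|U_\tau-U_{\tau'}\|_{L^2}+\|\nu_\tau-\nu_{\tau'}\|_{L^2}+\tau^{-1/2}\|f_\tau-f_{\tau'}\|_\pi\le C|\tau-\tau'|/\tau.
\end{equation}
As $\tau\to0$, one has $\|f_\star-f_\tau\|_\pi^2=o(\tau)$, and $\nu_\tau$ converges in $L^1$ to the unique minimizer $\nu_\star$ of $\Ent$ among probability densities with $g_\nu=f_\star$. Under Assumption~\ref{a:source}, $(f_\star-f_\tau)/\tau\to\psi_\star$ in $L^2(\pi)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:gibbs}, $\|f_\star-f_\tau\|_\pi^2=\tau\la U_\tau,\nu^\circ-\nu_\tau\ra\le C\tau$, and
\[
\tau\la U_\tau-U_{\tau'},\nu_\tau-\nu_{\tau'}\ra+\|f_\tau-f_{\tau'}\|_\pi^2=(\tau'-\tau)\la U_{\tau'},\nu_\tau-\nu_{\tau'}\ra.
\]
The differences $U_\tau-U_{\tau'}$ and $\nu_\tau-\nu_{\tau'}$ have pointwise the same sign and comparable size, which gives~\eqref{eq:path}. Next, for every $\nu$ of finite entropy with $g_\nu=f_\star$,
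\begin{equation}\label{eq:pyth}
\Ent(\nu)-\Ent(\nu_\tau)=\int\nu\log\frac\nu{\nu_\tau}+\frac1\tau\|f_\star-f_\tau\|_\pi^2\ge0.
\end{equation}
Every weak limit point of $\nu_\tau$ represents $f_\star$. By lower semicontinuity it minimizes $\Ent$ under this constraint, and by strict convexity it is unique. Hence $\Ent(\nu_\tau)\to\Ent(\nu_\star)$. We conclude by~\eqref{eq:pyth} with $\nu=\nu_\star$ and Pinsker's inequality.

Under~\ref{a:source}, $\Ent(\nu_\star)-\Ent(\nu^\circ)=\int\nu_\star\log(\nu_\star/\nu^\circ)\ge0$, so $\nu_\star=\nu^\circ$. Every weak limit point $\psi$ of $\psi_\tau$ therefore satisfies $P\psi=\psi$ and $T(\psi-\psi_\star)=\text{constant}$, that is, $\psi=\psi_\star$. The convergence is strong because $\|\psi_\tau\|_\pi\le\|\psi_\star\|_\pi$.
\end{proof}

\subsection{The linearized dynamics}\label{ssec:lin}

Fix $\tau\in[\bar\tau,\tau_0]$ and write $\nu=\nu_\tau$, $U=U_\tau$. By~\eqref{eq:gibbs} the function $U$ is tame, so $\|U\|_j\preceq1$ for every $j$. On functions modulo constants, define
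\begin{gather*}
A\vp:=-\Delta\vp-\nabla U\cdot\nabla\vp,\qquad\mc E(\vp,\vp'):=\int\nabla\vp\cdot\nabla\vp'\,\di\nu,\qquad\mc E(\vp):=\mc E(\vp,\vp),\\
G\vp(x):=\mc E(\vp,\sigma^*(\cdot,x)),\qquad\mc L:=A+\tau^{-1}TG.
\end{gather*}
We have $\|G\vp\|_\infty^2\le C\mc E(\vp)$, $\mc E(\vp,T\psi)=(G\vp,\psi)_\pi$ and $\|\mc L\vp\|_j\preceq(1+\tau^{-1})\|\vp\|_{j+2}$. On the Hilbert space $(H^1,\mc E)$, the operator $A$ is self-adjoint, and $A\ge c_0>0$ uniformly in $\tau$ since $C^{-1}\le\nu\le C$. The operator $TG$ is bounded, symmetric and nonnegative. Hence $\mc L$ is self-adjoint and $\mc L\ge c_0$. The fact that the Poincar\'e constant of the equilibrium governs the local rate of convergence is the subject of the work by G.Wang \& L.Chizat~\cite{WC}. We need estimates in all Sobolev norms, almost uniform in $\tau$.

Set $\vp_v:=e^{-v\mc L}\vp$ and $V(\vp):=\mc E(\vp,\mc L^{-1}\vp)$. The spectral theorem gives
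\begin{equation}\label{eq:energy}
2\int_0^\infty\mc E(\vp_v)\,\di v=V(\vp),\qquad
2\int_0^\infty\Big(\|A\vp_v\|_{L^2(\nu)}^2+\frac1\tau\|G\vp_v\|_\pi^2\Big)\di v=\mc E(\vp).
\end{equation}
Moreover,
\begin{equation}\label{eq:ridge}
V(\vp)=\min_{\psi\in L^2(\pi)}\big\{\Var_\nu(\vp-T\psi)+\tau\|\psi\|_\pi^2\big\}.
\end{equation}
Indeed, with $u=\mc L^{-1}\vp$ and $\psi=Gu/\tau$, one has $\vp-T\psi=Au$. This $\psi$ satisfies the first order condition and gives the value $\mc E(u,\mc Lu)=V(\vp)$. In particular $V(T\psi)\le\tau\|\psi\|_\pi^2$.

\begin{lemma}\label{lem:semi}
There is $c>0$ such that, for every integer $j\ge1$, every smooth $\vp$ and every $v\ge0$,
\begin{align}
\|\vp_v\|_j+v\|\mc L\vp_v\|_j&\preceq e^{-cv}\|\vp\|_j,\label{eq:semi1}\\
\|\vp_v\|_j+v\|\mc L\vp_v\|_j&\preceq e^{-cv}\Big(\frac\tau{\tau+v}\Big)^{1/2}\|\psi\|_\pi\quad\text{if }\vp=T\psi.\label{eq:semi2}
\end{align}
\end{lemma}

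\begin{proof}
Let $|\vp|_j:=\|A^{j/2}\vp\|_{L^2(\nu)}$, where $\vp$ is centered for $\nu$. We have $|\vp|_j\preceq\|\vp\|_j\preceq|\vp|_j$. This is clear for $j=0,1$, and follows by induction from $\|A\vp\|_j\preceq\|\vp\|_{j+2}\preceq\|A\vp\|_j+\|\vp\|_{j+1}$. By the spectral theorem, \eqref{eq:semi1} therefore holds with $A$ in place of $\mc L$.

Let $\|\vp\|_1=1$ and $D_v:=\vp_v-e^{-vA}\vp$. Duhamel's formula reads
\[
D_v=-\frac1\tau\int_0^ve^{-(v-u)A}TG\vp_u\,\di u,\qquad\partial_vD_v=-AD_v-\frac1\tau TG\vp_v.
\]
Since $|TG\vp_u|_M\preceq e^{-c_0u}$ for every $M$, and $\tau^{-1}\le CN^{2\beta}$, the functions $e^{c_0v/2}D_v$ and $e^{c_0v/2}v\,\partial_vD_v$ are tame. They are bounded in $H^1$, by the spectral theorem for $A$ and $\mc L$. By~\eqref{eq:tame} they are $\preceq1$ in $H^j$, which proves~\eqref{eq:semi1}.

Let now $\vp=T\psi$ with $\|\psi\|_\pi=1$. Since $\mc E(\vp)\le C$ and $V(\vp)\le\tau$, the spectral theorem gives $\mc E(\vp_v)\le Ce^{-c_0v}\min(1,\tau/v)$. The family $e^{cv}\vp_v$ is tame by~\eqref{eq:semi1}. Thus~\eqref{eq:tame} gives the bound on $\|\vp_v\|_j$, the term $N^{-r}$ being absorbed by decreasing $c$. Finally, $v\|\mc L\vp_v\|_j\preceq\|\vp_{v/2}\|_j$ by~\eqref{eq:semi1}.
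\end{proof}

For a Lipschitz path $F:[0,t]\to H^{-j}$ with $F(0)=0$, we define its response $\mc JF$ by
\[
\la\vp,\mc JF(u)\ra:=\int_0^u\la\vp_{u-v},F'(v)\ra\,\di v.
\]

\begin{lemma}[Linear response]\label{lem:resp}
One has $[\mc JF]_{-j-2}\preceq[F]_{-j}$ and $\sup_u\|g_{\mc JF(u)}\|_\pi\preceq\sqrt\tau\,[F]_{-j}$.
\end{lemma}

\begin{proof}
Extend $F$ by zero to negative times. Integrating by parts,
\[
\la\vp,\mc JF(u)\ra=\int_0^\infty\la\mc L\vp_v,F(u)-F(u-v)\ra\,\di v.
\]
Applying~\eqref{eq:semi1} to $\vp$ and to $\mc L\vp$, we get
\[
\int_0^\infty\|\mc L\vp_v\|_j\,\di v\preceq\|\vp\|_{j+2}\int_0^\infty e^{-cv}\min(v^{-1},1+\tau^{-1})\,\di v\preceq\|\vp\|_{j+2},
\]
which yields the first bound. For the second, take $\vp=T\psi$ with $\|\psi\|_\pi=1$. By~\eqref{eq:semi2},
\[
|(\psi,g_{\mc JF(u)})_\pi|\preceq\sqrt\tau\,[F]_{-j}\int_0^\infty\frac{e^{-cv}\,\di v}{\sqrt{v(\tau+v)}}\preceq\sqrt\tau\,[F]_{-j}.\qedhere
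\]
\end{proof}

\section{Proofs of the results}\label{sec:proofs}

In this section $N$ is large, $\beta>1/2$, and $\beta<1$ if $\varsigma>0$. We set
\[
(\rho,\kappa):=\begin{cases}(N^{-1/2},\,\delta)&\text{if }\varsigma=0,\\(N^{\beta-1},\,\min(\delta,1-\beta))&\text{if }\varsigma>0,\end{cases}
\]
so that $N^{-1/2}\le\rho\le N^{-\kappa}$. We fix $\ve\in(0,\kappa/24]$ and an integer $m\ge d+4(\beta+1)/\ve$. With $b_i:=p_i-h_iU_{\tau_i}$, the quantity to be controlled is the $\mc F_n$-measurable variable
\[
\Gamma_n:=\|\mu_n-\nu_{\tau_n}\|_{-m}+\frac{\|g_n-f_{\tau_n}\|_\pi}{\sqrt{\tau_n}}
+\max_{\substack{0\le k<n\\(n-k)h_n\le1}}\frac{\|\mu_n-\mu_k\|_{-m}+\big\|\sum_{i=k}^{n-1}b_i\big\|_{m+1}}{\sqrt{(n-k)h_n}},
\]
where an empty maximum is zero. Let $\chi_k:=\mathbf 1_{\{\Gamma_k\le1\}}$. The only probabilistic input in the estimate of $\Gamma_n$ is the following lemma, proved in Appendix~\ref{app:good}.

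\begin{lemma}\label{lem:good}
There is an event $\Omega_N$ of overwhelming probability on which $\|\mu_0-1\|_{-m}\le N^\ve\rho$, all labels used before iteration $N^K$ are bounded by $N$, and, for all $0\le k<l\le N^K$ and $S:=\sum_{i=k}^{l-1}h_i$,
\begin{align*}
\chi_k\|p_k\|_{m+1}&\le N^\ve\rho\sqrt{h_k},&\Big\|\sum_{i=k}^{l-1}\chi_i\zeta_i\Big\|_1&\le N^\ve\rho\sqrt S,\\
\Big\|\sum_{i=k}^{l-1}\xi_i\Big\|_{-m}&\le N^{\ve-\frac12}\sqrt S,&\Big\|\sum_{i=k}^{l-1}\xi_i'\Big\|_{-m}&\le N^{\ve-\frac12}\big(\sqrt{h_k}+\gamma\big)\sqrt S.
\end{align*}
\end{lemma}

To estimate $\Gamma_n$, we look back over a window long enough for the linearized dynamics to forget its initial state. Let $\ell:=(\log N)^2$, and let $k_0=k_0(n)$ be the least nonnegative integer with $(n-k_0)h_n\le\ell$. Set
\[
\omega_n:=N^{-\delta}\mathbf 1_{\{n<2N^{2\beta+\delta}\}},\qquad\rho_n:=\rho+\omega_n.
\]
The sequence $1/h_k$ is $2N^{-\delta}$-Lipschitz, and is constant for $k\ge N^{2\beta+\delta}$. Using also $\delta\le1/3$, we obtain
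\begin{equation}\label{eq:sched}
h_n+\gamma\le C\rho_n^2,\qquad|h_k/h_n-1|\le C\ell\,\omega_n\quad\text{for }k_0\le k\le n.
\end{equation}

\begin{prop}[Linearization at the end of training]\label{prop:main}
On $\Omega_N$, one has $\Gamma_n\le N^{4\ve}\rho$ for $3N^{2\beta+\delta}\le n\le N^K$. Moreover, let $n\in\mc I_N$, $h=h_n$, and use the notation of Section~\ref{ssec:lin} with $\tau=\bar\tau$. Then, on $\Omega_N$ and for every smooth $\vp$,
\begin{equation}\label{eq:rep}
\la\vp,\mu_n-\nu_{\bar\tau}\ra=\sum_{k=k_0}^{n-1}\mc E(\bar\vp_k,\zeta_k)+\sum_{k=k_0}^{n-1}\la\bar\vp_k,\xi_k\ra+\la\vp,\msf R_n\ra,\qquad
\bar\vp_k:=\frac1h\int_{(n-k-1)h}^{(n-k)h}\vp_v\,\di v,
\end{equation}
where $\|\msf R_n\|_{-m-4}+\bar\tau^{-1/2}\|g_{\msf R_n}\|_\pi\le N^{-\kappa/2}\rho$.
\end{prop}

\begin{proof}
We work on $\Omega_N$. Fix $1\le n\le N^K$ and let $a:=\max_{k_0\le k<n}\Gamma_k$. The first three steps prove that
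\begin{equation}\label{eq:boot}
a\le1\quad\Longrightarrow\quad\Gamma_n\le N^{3\ve}(\rho_n+a^2).
\end{equation}
Assume that $a\le1$, so that $\chi_k=1$ for $k_0\le k<n$. We freeze $\tau=\tau_n$, $h=h_n$, $\nu=\nu_\tau$, $U=U_\tau$, and set
\[
\eta_k:=\mu_k-\nu,\qquad\tilde b_k:=p_k-hU,\qquad\lambda:=a+N^\ve\rho_n,\qquad t:=(n-k_0)h\le\ell.
\]
Let $\eta$ be the piecewise affine path on $[0,t]$ with value $\eta_k$ at time $(k-k_0)h$. For a sequence $(u_k)$, let $\Sigma u$ be the piecewise affine path with value $\sum_{i=k_0}^{k-1}u_i$ at that time.

\smallskip
\textit{First step - A priori bounds on the window.} By~\eqref{eq:sched}, \eqref{eq:path} and~\eqref{eq:tame},
\begin{equation}\label{eq:freeze}
\|\nu_{\tau_k}-\nu\|_{-m}\preceq\omega_n,\qquad\|\tilde b_k-b_k\|_{m+1}\preceq h\omega_n\qquad(k_0\le k<n).
\end{equation}
We claim that
\begin{equation}\label{eq:apriori}
\max_{k_0\le k<n}\|\eta_k\|_{-m}+[\eta]_{-m}+[\Sigma\tilde b]_{m+1}\preceq\lambda.
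\end{equation}
The first term is bounded by the definition of $a$ and~\eqref{eq:freeze}. So are the increments ending at or before iteration $n-1$, after cutting them into $O(\ell)$ pieces of the kind appearing in the $\Gamma_k$. For the last iteration, Lemma~\ref{lem:good}, \eqref{eq:taylor} and $\sqrt h\le C\rho_n$ give
\[
\|\tilde b_{n-1}\|_{m+1}+\|\mu_n-\mu_{n-1}\|_{-m}\preceq N^\ve\rho_n\sqrt h.
\]
This proves~\eqref{eq:apriori}.

\smallskip
\textit{Second step - The nonlinear terms.} Since $\la A\vp,\nu\ra=0$, identity~\eqref{eq:taylor} can be written
\begin{equation}\label{eq:exact}
\la\vp,\eta_{k+1}-\eta_k\ra=-h\la A\vp,\eta_k\ra+\mc E(\vp,\tilde b_k)+\la\vp,\xi_k+R_k\ra,
\end{equation}
where
\[
\la\vp,R_k\ra:=\la\nabla\vp\cdot\nabla\tilde b_k,\eta_k\ra+(h_k-h)\la\Delta\vp,\mu_k\ra+\la\vp,\xi_k'+e_k\ra.
\]
As $m>d/2$, the first term of $R_k$ is the value at $(\eta_k,\tilde b_k)$ of a bounded bilinear map $\msf B$ from $H^{-m}\times H^{m+1}$ to $H^{-m-1}$. Write $\eta_i=\eta_k+(\eta_i-\eta_k)$ and apply Lemma~\ref{lem:young} of the appendix with~\eqref{eq:apriori}. For $k_0\le k<l\le n$, we obtain
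\[
\Big\|\sum_{i=k}^{l-1}\msf B(\eta_i,\tilde b_i)\Big\|_{-m-1}\preceq\lambda^2\sqrt{(l-k)h}+\lambda^2(l-k)h\log N\preceq\lambda^2\sqrt{(l-k)h}.
\]
The second term of $R_k$ has norm $\preceq h\omega_n$ in $H^{-m}$. By Lemma~\ref{lem:good} and~\eqref{eq:sched}, $\|e_k\|_{-m}\le Ch\lambda^2$ and $[\Sigma\xi']_{-m}\le C\lambda^2$. Hence $[\Sigma R]_{-m-1}\preceq\lambda^2+\omega_n$.

By~\eqref{eq:gibbs}, $\tilde b_k=\zeta_k-\gamma Tg_{\eta_k}$ modulo constants. Moreover $\mc E(\vp,Tg_{\eta_k})=\la TG\vp,\eta_k\ra$ and $\gamma=h/\tau$. Let $\mc L^*$ be the transpose of $\mc L$, and let $\hat\zeta_k:=\mc E(\cdot,\zeta_k)\in H^{-1}$. Then~\eqref{eq:exact} becomes
\[
\eta_{k+1}-\eta_k=-h\mc L^*\eta_k+\hat\zeta_k+\xi_k+R_k.
\]
Equivalently, $\eta'=-\mc L^*\eta+F'$ with $F:=\Sigma\hat\zeta+\Sigma\xi+\Sigma R+F_0$, where
\[
F_0\big((k-k_0+s)h\big):=\frac h2\,\mc L^*\big(\eta_k-\eta_{k_0}+s^2(\eta_{k+1}-\eta_k)\big),\qquad0\le s\le1.
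\]
We have $[F_0]_{-m-2}\preceq(h+\gamma)[\eta]_{-m}\preceq\lambda^2$. Using Lemma~\ref{lem:good} and $N^\ve\rho_n\le1$, we conclude that
\begin{equation}\label{eq:forcing}
[\Sigma R+F_0]_{-m-2}\preceq\lambda^2+\omega_n,\qquad[F]_{-m-2}\preceq\theta:=N^\ve\rho_n+a^2.
\end{equation}
Differentiating $v\mapsto\la\vp_{u-v},\eta(v)\ra$ gives
\begin{equation}\label{eq:duhamel}
\la\vp,\eta(u)\ra=\la\vp_u,\eta_{k_0}\ra+\la\vp,\mc JF(u)\ra.
\end{equation}

\smallskip
\textit{Third step - Estimate of $\Gamma_n$.} We bound the first term of~\eqref{eq:duhamel} for $u\in[\max(t-1,0),t]$. If $k_0>0$, then $u\ge\ell-2$. By~\eqref{eq:semi1}, this term and its derivative in $u$ are then $O(N^{-r})\|\vp\|_m$ for every $r$. If $k_0=0$, then $\omega_n=N^{-\delta}$ and $\tau\ge\tau_0/2\ge1$ by~\eqref{eq:sched}. In this case $\|\nu-1\|_\infty\le C/\tau$ by~\eqref{eq:gibbs}, so $\|\eta_0\|_{-m}\le CN^\ve\rho_n$. The term and its derivative are thus $\preceq\theta\|\vp\|_{m+2}$, and the factor $\tau^{-1/2}$ is at most one. In both cases, Lemma~\ref{lem:resp} and~\eqref{eq:forcing} show that, for $0\le k<n$ with $(n-k)h\le1$,
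\begin{equation}\label{eq:weak}
\max_{k\le i\le n}\|\eta_i\|_{-m-4}+\frac{\|g_{\eta_n}\|_\pi}{\sqrt\tau}+\frac{\|\eta_n-\eta_k\|_{-m-4}}{\sqrt{(n-k)h}}\preceq\theta.
\end{equation}
Apply~\eqref{eq:gain} to $\eta_n$ and to $\mu_n-\mu_k$, with $\Lambda=N^{\ve/4}$. By the choice of $m$, $\Lambda^{d-m}\le N^{-\beta-1}\le\theta\sqrt h$. So all the terms of $\Gamma_n$ which do not involve $b_i$ are $\preceq N^\ve\theta$.

It remains to estimate $\Pi:=\sum_{i=k}^{n-1}\tilde b_i$. Summing~\eqref{eq:exact} gives
\[
\mc E(\vp,\Pi)=\la\vp,\eta_n-\eta_k\ra+h\sum_{i=k}^{n-1}\la A\vp,\eta_i\ra-\sum_{i=k}^{n-1}\la\vp,\xi_i+R_i\ra.
\]
Choose $\vp=\Pi$. By~\eqref{eq:weak} and the second step, $\|\Pi\|_1^2\preceq\theta\sqrt{(n-k)h}\,\|\Pi\|_{m+6}$. Since the labels are bounded by $N$, the function $\Pi$ is tame. Hence $\|\Pi\|_{m+6}^2\preceq\|\Pi\|_1^2+N^{-2\beta-2}$ by~\eqref{eq:tame}, and therefore $\|\Pi\|_{m+6}\preceq\theta\sqrt{(n-k)h}$. With~\eqref{eq:freeze}, we obtain $\Gamma_n\preceq N^\ve\theta$, which implies~\eqref{eq:boot}.

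\smallskip
\textit{Fourth step - Induction.} We have $\Gamma_0\le CN^\ve\rho_0$, $\rho_n\le2N^{-\kappa}$ and $3\ve\le\kappa/8$. By induction, \eqref{eq:boot} gives $\Gamma_n\le N^{-2\kappa/3}$ for all $n\le N^K$. For $n\ge2N^{2\beta+\delta}$ we have $\omega_n=0$, and~\eqref{eq:boot} then gives
\[
\Gamma_n\le N^{3\ve}\rho+N^{-\kappa/2}\max_{k_0\le k<n}\Gamma_k.
\]
We iterate this inequality over $\lceil1/\kappa\rceil$ windows, each of length at most $2\ell N^{2\beta}=o(N^{2\beta+\delta})$. Since $\rho\ge N^{-1/2}$, we get $\Gamma_n\le N^{4\ve}\rho$ for $n\ge3N^{2\beta+\delta}$.

Finally, let $n\in\mc I_N$. Then $k_0\ge3N^{2\beta+\delta}$ and $\lambda\le2N^{4\ve}\rho$. Formula~\eqref{eq:rep} is~\eqref{eq:duhamel} at $u=t$, where $\msf R_n$ is the sum of $\mc J(\Sigma R+F_0)(t)$ and of the negligible initial term. By Lemma~\ref{lem:resp} and~\eqref{eq:forcing}, its norm in the statement is at most $N^{9\ve}\rho^2\le N^{-\kappa/2}\rho$.
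\end{proof}

From now on $n\in\mc I_N$ and $\tau=\bar\tau$. Let $\chi_k':=\mathbf 1_{\{\Gamma_k\le N^{4\ve}\rho\}}$. On $\Omega_N$, the two sums in~\eqref{eq:rep} coincide with the martingale sums
\[
\msf M(\vp):=\sum_{k=k_0}^{n-1}\chi_k'\,\mc E(\bar\vp_k,\zeta_k),\qquad\msf X(\vp):=\sum_{k=k_0}^{n-1}\chi_k'\,\la\bar\vp_k,\xi_k\ra.
\]
Given $\mc F_k$, their increments have the respective variances
\begin{equation}\label{eq:brackets}
\chi_k'\frac{\gamma^2}B\Big(\varsigma^2\|G\bar\vp_k\|_\pi^2+\Var_\pi\big((f_\star-g_k)G\bar\vp_k\big)\Big),\qquad\chi_k'\frac{2h}N\la|\nabla\bar\vp_k|^2,\mu_k\ra.
\end{equation}
By Jensen's inequality and~\eqref{eq:energy},
\begin{equation}\label{eq:upper}
2h\sum_k\mc E(\bar\vp_k)\le V(\vp),\qquad2\gamma\sum_k\|G\bar\vp_k\|_\pi^2\le\mc E(\vp).
\end{equation}
If $\vp$ is smooth and independent of $N$, then more precisely
\begin{equation}\label{eq:sums}
2h\sum_k\mc E(\bar\vp_k)=V(\vp)+o(\tau),\qquad2\gamma\sum_k\|G\bar\vp_k\|_\pi^2=\mc E(\vp)-2\int_0^\infty\|A\vp_v\|_{L^2(\nu)}^2\,\di v+o(1).
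\end{equation}
Indeed, the integrals in~\eqref{eq:energy} over $v\ge\ell-1$ are $O(N^{-r})$ for every $r$. By the Poincar\'e-Wirtinger inequality on each time step, and~\eqref{eq:energy} applied to $\mc L\vp$, the losses in Jensen's inequality are at most $V(h\mc L\vp)\preceq h(h+\gamma)=\tau\gamma(h+\gamma)$ and $\mc E(h\mc L\vp)\preceq(h+\gamma)^2$, respectively.

We use the martingale central limit theorem in the following form, see the book by P.Hall \& C.Heyde~\cite[Section 3.2]{HH}. If the sum of the conditional variances of an array of martingale increments tends in probability to a constant $s^2$, and the sum of their conditional fourth moments tends in probability to zero, then their sum converges in law to $\mc N(0,s^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\rho\sqrt\tau=N^{-\beta}/\sqrt{2\alpha}$. As $\ve$ can be taken arbitrarily small, assertion (i) follows from Proposition~\ref{prop:main}, Lemma~\ref{lem:path} and~\eqref{eq:tame}.

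When $\chi_k'=1$, Lemma~\ref{lem:path} gives $\|f_\star-g_k\|_\pi^2=o(\tau)$. Using $\|G\vp\|_\infty^2\le C\mc E(\vp)$, \eqref{eq:brackets} and~\eqref{eq:upper}, we get, uniformly in $\vp$,
\begin{equation}\label{eq:Msmall}
\E[\msf M(\vp)^2]\le\gamma^2o(\tau)\,V(\vp)/h=o(N^{-1})V(\vp).
\end{equation}
Replacing $\mu_k$ by $\nu$ in~\eqref{eq:brackets} changes the sum of the conditional variances of $\msf X(\vp)$ by at most
\begin{equation}\label{eq:Xerr}
CN^{-1}N^{4\ve-\frac12}\int_0^\infty\|\vp_v\|_{m+1}^2\,\di v.
\end{equation}
Take $\vp=T\psi$. The last integral is $\preceq\tau$ by~\eqref{eq:semi2}. By~\eqref{eq:sums}, the sum of the conditional variances is thus $N^{-1}(V(T\psi)+o(\tau))$ on $\Omega_N$.

We claim that $V(T\psi)/\tau\to\|P\psi\|_\pi^2$. The upper bound follows by testing~\eqref{eq:ridge} with $P\psi$. The minimizers $\psi'$ in~\eqref{eq:ridge} are then bounded, and $\Var_\nu(T(\psi-\psi'))\to0$. Their weak limit points therefore have projection $P\psi$, which gives the lower bound.

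The increments of $\msf X(\vp)$ are conditionally Gaussian, with variances $\preceq h/N=\gamma\tau/N$. So the fourth moment condition holds for $\sqrt{N/\tau}\,\msf X(T\psi)$, which converges in law to $\mc N(0,\|P\psi\|_\pi^2)$. At this scale $\msf M(T\psi)$ is negligible by~\eqref{eq:Msmall}, and so is $\la T\psi,\msf R_n\ra$. Since $\sqrt{N/\tau}=\sqrt{2\alpha}\,N^\beta$, this proves (ii). Assertion (iii) follows, because Lemma~\ref{lem:path} gives $N^\beta(f_{\bar\tau}-f_\star)=-N^{1-\beta}(\psi_\star+o(1))/(2\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Here $\rho\sqrt\tau=N^{-1/2}/\sqrt{2\alpha}$. We take in addition $\ve<(\beta-\frac12)/2$, and set $Y(x):=\msf M(\sigma^*(\cdot,x))$. On $\Omega_N$ we have $\msf X=\mc J(\Sigma\xi)(t)$, so $\|g_{\msf X}\|_\pi\preceq N^{\ve-\beta}$ by Lemmas~\ref{lem:resp} and~\ref{lem:good}. By~\eqref{eq:rep}, $\|g_n-f_{\bar\tau}-Y\|_\pi\le N^{-1/2-c}$ on $\Omega_N$, for some $c>0$. This difference is tame on $\Omega_N$, hence it is $o(N^{-1/2})$ in $C^j(\mc X)$.

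By~\eqref{eq:brackets} and~\eqref{eq:upper}, $N\E[\msf M(\vp)^2]\le C\mc E(\vp)$. Applying this to the derivatives of $\sigma^*$ in $x$, we see that $\sqrt NY$ is bounded in mean square in every Sobolev space on $\mc X$. It is therefore tight in $C^j(\mc X)$.

Let $\vp$ be a finite linear combination of functions $\sigma^*(\cdot,x)$ with $x\in\mc X$. It is a limit in $H^1$ of functions $T\psi$, because $\mc X$ is the support of $\pi$. The seminorm $(\int_0^\infty\|A\vp_v\|_{L^2(\nu)}^2\di v)^{1/2}$ is at most $C\|\vp\|_1$ by~\eqref{eq:energy}, and is $\preceq\sqrt\tau$ on each $T\psi$ by~\eqref{eq:semi2}. It thus tends to zero at $\vp$, and~\eqref{eq:sums} gives
\[
2\gamma\sum_k\|G\bar\vp_k\|_\pi^2\longrightarrow\int|\nabla\vp|^2\,\di\nu_\star.
\]
When $\chi_k'=1$, we have $\|f_\star-g_k\|_\infty\preceq\sqrt\tau$ by~\eqref{eq:tame}. By~\eqref{eq:brackets}, the sum of the conditional variances of $\sqrt N\,\msf M(\vp)$ therefore tends in probability to $\frac{\alpha\varsigma^2}{2B}\int|\nabla\vp|^2\di\nu_\star$. The sum of the conditional fourth moments is at most
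\[
CN^2\gamma^4\sum_k\|G\bar\vp_k\|_\infty^2\|G\bar\vp_k\|_\pi^2\le CN^2\gamma^3\longrightarrow0.
\]
This identifies the finite dimensional limits, by the Cram\'er-Wold device. Under~\ref{a:source}, Lemma~\ref{lem:path} and~\eqref{eq:tame} give $\sqrt N\|f_{\bar\tau}-f_\star\|_{C^j(\mc X)}\preceq N^{3/2-2\beta}$, which tends to zero if $\beta>3/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:ci}]
By Theorem~\ref{thm:noisy} and the Delta method, $\sqrt N(Q(g_n)-Q(f_\star))$ converges in law to $DQ(f_\star)(\mathscr G)$. This variable is centered Gaussian, with variance $\frac{\alpha\varsigma^2}{2B}\int|\nabla q|^2\di\nu_\star>0$. With $q_n(w):=DQ(g_n)(\sigma^*(w,\cdot))$, the chain rule gives
\[
N|\nabla_WQ(g_n)|^2=\la|\nabla q_n|^2,\mu_n\ra.
\]
In probability, $q_n\to q$ in $C^1(\T^d)$, and $\mu_n\to\nu_\star$ weakly by Proposition~\ref{prop:main} and Lemma~\ref{lem:path}. We conclude by Slutsky's lemma. Finally, on $\Omega_N$, $\|g_k-f_\star\|_\infty\to0$ uniformly for $n-N\le k<n$. The mean squared residual thus tends to $\varsigma^2$ in probability, by the law of large numbers.
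\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Take $\ve=\kappa/24$, the least admissible $m$, and $J:=m+d+4$. Then $\sqrt N\|\msf R_n\|_{-J}\to0$ on $\Omega_N$. By~\eqref{eq:ridge}, $V(\vp)\le C\|\vp\|_0^2$, and by~\eqref{eq:semi1} the integral in~\eqref{eq:Xerr} is $\preceq\|\vp\|_{m+1}^2$. Together with~\eqref{eq:upper} and~\eqref{eq:Msmall}, this gives
\[
N\,\E\big[(\msf M(\vp)+\msf X(\vp))^2\big]\le C\|\vp\|_{m+1}^2.
\]
Summing over the Fourier basis, $\sqrt N(\msf M+\msf X)$ is bounded in mean square in $H^{-m-1-d}$, hence tight in $H^{-J}$.

Let $\vp$ be smooth. We show that $V(\vp)\to\dist_{L^2(\nu_\star)}(\vp,\mc V)^2$. The space $\mc V$ is the closure of the set of functions $T\psi+c$, so the upper bound follows from~\eqref{eq:ridge} and Lemma~\ref{lem:path}. Let $z$ be the projection of $\vp$ onto $\mc V^\perp$. For all $\psi\in L^2(\pi)$ and $c\in\R$,
\[
\Big(\int z^2\di\nu_\star\Big)^2=\Big(\int z(\vp-T\psi-c)\,\di\nu_\star\Big)^2\le\int z^2\frac{\nu_\star}{\nu_\tau}\,\di\nu_\star\int(\vp-T\psi-c)^2\,\di\nu_\tau.
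\]
The first factor on the right tends to $\int z^2\di\nu_\star$ by dominated convergence, which gives the lower bound. As in the proof of Theorem~\ref{thm:exact}, it follows from~\eqref{eq:sums}, \eqref{eq:Msmall} and~\eqref{eq:Xerr} that $\sqrt N\la\vp,\mu_n-\nu_{\bar\tau}\ra$ converges in law to $\mc N(0,\dist_{L^2(\nu_\star)}(\vp,\mc V)^2)$. This identifies the limit in $H^{-J}$, and the variance formula extends to $H^J$ by density.

Since $\nu_{\bar\tau}-\nu_\star\to0$ in $H^{-J}$ and $D\Phi$ is continuous, $\Phi(\mu_n)-\Phi(\nu_{\bar\tau})-\la q,\mu_n-\nu_{\bar\tau}\ra$ is $o(N^{-1/2})$ in probability. This gives the limit for $\Phi$. Finally, $q\in\mc V$ if and only if $q$ is orthogonal to $\mc V^\perp$, and $z\mapsto z\nu_\star$ maps $\mc V^\perp$ onto the set of $\eta\in L^2(\T^d)$ with zero mass such that $g_\eta=0$ on $\mc X$.
\end{proof}

\appendix
\section{Auxiliary probabilistic and analytic results}\label{app}

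\subsection{Concentration of the noise terms}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For martingale increments $d_i$ in a Hilbert space and $r\ge2$, the inequality of D.Burkholder~\cite{Burk} and Minkowski's inequality give
\begin{equation}\label{eq:burk}
\Big\|\sum_id_i\Big\|_{L^r}\le C_r\Big(\sum_i\|d_i\|_{L^r}^2\Big)^{1/2}.
\end{equation}
The lemma involves polynomially many inequalities. By Markov's inequality, it is enough to prove each of them in every $L^r$, with $\preceq$ in place of $\le$ and without the factor $N^\ve$. For $\mu_0$ this follows from~\eqref{eq:burk}, and the bound on the labels follows from their moments.

Let $y_k^*:=1+\max_{(x,y)\in\mc B_k}|y|$. We always have $\|p_k\|_{m+1}\le C\gamma y_k^*$. If $\varsigma>0$, we use $\gamma=\sqrt{\gamma/\tau_k}\sqrt{h_k}\le C\rho\sqrt{h_k}$. If $\varsigma=0$ and $\chi_k=1$, then $\|f_\star-g_k\|_\pi\le C\sqrt{\tau_k}$ by Lemma~\ref{lem:path}, and~\eqref{eq:tame} gives
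\[
\|p_k\|_{m+1}\le C\gamma\|f_\star-g_k\|_{C^0(\mc X)}\preceq\gamma\sqrt{\tau_k}=\sqrt\alpha\,\rho\sqrt{h_k}.
\]
In both cases $\chi_kp_k$, and hence $\chi_k\zeta_k$, has $L^r$ norm $\preceq\rho\sqrt{h_k}$. We then apply~\eqref{eq:burk}.

Each of $\xi_k$ and $\xi_k'$ is a sum of $N$ terms, one for each neuron. These terms are martingale increments when we reveal $\mc B_k,Z_k^1,\dots,Z_k^N$ in this order. By Taylor's formula, their $H^{-m}$ norms are respectively at most
\[
\frac CNs_k|Z_k^i|\qquad\text{and}\qquad\frac CN\Big(s_k\gamma y_k^*|Z_k^i|+s_k^2\big(1+|Z_k^i|^2\big)\Big).
\]
Since $s_k$ is nonincreasing, the last two bounds follow from~\eqref{eq:burk}.
\end{proof}

\subsection{A discrete Young inequality}

The following lemma is the endpoint case of the classical estimate of L.C.Young~\cite{Young}.

\begin{lemma}\label{lem:young}
Let $\msf B$ be a bounded bilinear map between normed spaces. Suppose that $\|x_l-x_k\|\le a\sqrt{l-k}$ and $\|y_l-y_k\|\le b\sqrt{l-k}$ for all indices $k<l$. Then
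\[
\Big\|\sum_{i=k}^{l-1}\msf B(x_i-x_k,y_{i+1}-y_i)\Big\|\le\|\msf B\|\,ab\,(l-k)\lceil\log_2(l-k)\rceil.
\]
\end{lemma}

\begin{proof}
Call the sum $S_{k,l}$. It vanishes if $l=k+1$. Otherwise, with $j=\lfloor(k+l)/2\rfloor$,
\[
S_{k,l}=S_{k,j}+S_{j,l}+\msf B(x_j-x_k,y_l-y_j).
\]
The last term has norm at most $\|\msf B\|ab(l-k)$. We conclude by induction on $\lceil\log_2(l-k)\rceil$.
\end{proof}

\subsection{Verification of the assumptions}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) By the monotonicity of the logarithm,
\[
0\le\la\log\nu^\circ-U_\tau,\nu^\circ-\nu_\tau\ra=(\psi_\star-\psi_\tau,f_\star-f_\tau)_\pi=\tau(\psi_\star-\psi_\tau,\psi_\tau)_\pi.
\]
Hence $\|\psi_\tau\|_\pi\le\|\psi_\star\|_\pi$, and $U_\tau$ is uniformly bounded. Let now $f_\star=g_\nu$ for an arbitrary probability measure $\nu$. Each $f_\tau$, seen as a target, satisfies~\ref{a:source} by~\eqref{eq:gibbs}. For every smooth probability density $\nu'$, minimality gives $\|f_\tau-f_\star\|_\pi^2\le\|g_{\nu'}-f_\star\|_\pi^2+2\tau\Ent(\nu')$. Letting $\tau\to0$ and then $\nu'\to\nu$ weakly, we get $f_\tau\to f_\star$.

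(ii) By the interior point assumption, there is $c>0$ such that $\max_wT\psi(w)-(\psi,f_\star)_\pi\ge c\|\psi\|_\pi$ on the range of $P$. Since $T\psi$ is $C\|\psi\|_\pi$-Lipschitz, the function $\psi\mapsto\log\int e^{T\psi}-(\psi,f_\star)_\pi$ is coercive on this finite dimensional space. At its minimizer $\psi_\star$, the density $\nu^\circ\propto e^{T\psi_\star}$ satisfies $P(g_{\nu^\circ}-f_\star)=0$. As $g_{\nu^\circ}-f_\star$ belongs to the range of $P$, it vanishes.

(iii) Let $M$ be the Fourier multiplier with symbol $|\hat\vartheta(z)|^{-2}$ for $z\ne0$, and $0$ for $z=0$. Equation~\eqref{eq:gibbs} is equivalent to $\tau MU+e^U=\nu^\circ$. Since $M$ is self-adjoint and nonnegative, the operator $\mc R_\tau:=(\tau M+\nu^\circ)^{-1}$ is bounded on $L^2(\T^d)$ uniformly in $\tau$. Since $M$ commutes with translations,
\[
\partial_a\mc R_\tau u=\mc R_\tau\big(\partial_au-(\partial_a\nu^\circ)\mc R_\tau u\big),\qquad1\le a\le d.
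\]
By induction, $\mc R_\tau$ is uniformly bounded on the Sobolev algebra $W^{d,2}(\T^d)$. For a trigonometric polynomial $u$, we have $\mc R_\tau(\nu^\circ u)-u=-\tau\mc R_\tau Mu\to0$ in this space as $\tau\to0$. By density, $\mc R_\tau(\nu^\circ U^\circ)-U^\circ\to0$ for $U^\circ:=\log\nu^\circ$. With $U=U^\circ+u$, the equation becomes
\[
u=\big(\mc R_\tau(\nu^\circ U^\circ)-U^\circ\big)-\mc R_\tau\big(\nu^\circ(e^u-1-u)\big).
\]
For small $\tau$, the right-hand side is a contraction of a fixed small ball of $W^{d,2}(\T^d)$. By uniqueness in~\eqref{eq:gibbs}, $U_\tau-U^\circ$ lies in this ball, so $U_\tau$ is bounded for small $\tau$. For the other values of $\tau$, \eqref{eq:gibbs} gives $\|U_\tau\|_\infty\le C/\tau$.
\end{proof}

\end{document}
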